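\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\mc}{\mathcal}
\newcommand{\wh}{\widehat}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\av}[1]{\langle #1\rangle_j}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Optimal doubly robust testing for a continuous treatment effect,
and root-$n$ power in all directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several doubly robust tests of a flat dose-response curve exist, but the
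smallest effect that any such test can detect has not been known. We
determine it up to constant factors, with no logarithmic gap. In our setting
the confounders and the treatment are recorded on $N$ units, the outcome may be
measured on any $n$ of them, and the two nuisance functions are estimated by
arbitrary learners with root mean squared errors $r$ and $s$. When $n=N$, the
optimal separation can be polynomially larger than the oracle rate plus $rs$.
The excess disappears if the nuisance errors are controlled in fourth mean
over doses, or if the null hypothesis is that of no effect in any stratum.
When $n<N$, a randomized choice of the outcomes to measure improves on
Ingster's rate, replacing $n$ by $\sqrt{nN}$ until the parametric rate is
reached. For a twice differentiable curve and $N\ge n^{5/4}$, a single doubly
robust test detects every alternative at $L_1$ distance of order
$n^{-1/2}+rs$, which is also the optimal rate for a binary treatment. The test
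has finite-sample level, and the lower bounds hold for all sequential rules
for selecting outcomes.
\end{abstract}

\section{Introduction}

We study the problem of deciding from observational data whether a continuous
treatment changes the mean outcome, that is, whether the causal dose-response
curve is flat. Adjustment for confounding involves two nuisance functions, the
propensity score and the outcome regression. These are now commonly fitted by
black-box learners, about which one is willing to assume little more than
bounds $r$ and $s$ on their root mean squared errors. For a binary treatment
the limits of this approach are understood. Doubly robust methods resolve
effects of order $n^{-1/2}+rs$ from $n$ outcomes, and no method does better
\citep{BKW,JS}.

For a continuous treatment there are two main kinds of test. The test of
\citet{Westling} is based on a primitive of the curve. It has root-$n$ local
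power, concentrated in a few directions, and it asks that
$rs=o(n^{-1/2})$. The test of \citet{Doss} smooths a doubly robust
pseudo-outcome with bandwidth $h$. It spreads its power over all directions at
a slower rate, and it asks only that $rs=o\{(n\sqrt h)^{-1/2}\}$, provided
that the errors are bounded uniformly in the dose. This comparison raises
three questions. What is the best power attainable with given nuisance
estimates? Is the uniformity in the dose needed? Must one choose between
root-$n$ power and power in all directions?

We answer all three. To address the last one, we allow the outcome to be
measured on only $n$ members, chosen by the analyst, of a cohort of $N$ units
whose confounders and treatments are on record. This is the familiar two-phase
design, used when the outcome requires an assay, a chart review or a follow-up
visit. The case $n=N$ is the setting of the papers just cited. Let the curve
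be $\gamma$-H\"older in a $q$-dimensional dose, with $\gamma>q/4$, and put
$\tau=\gamma/(4\gamma+q)$. Our main result is that the minimax separation in
$L_1$ is of exact order
\begin{equation}\label{eq:main}
 \frac1{\sqrt n}+\frac1{(nN)^{\tau}}+rs+
 \min\left\{r,\ s,\ \left(\frac{r^2s^2}{N\log(e+nr^2s^2)}\right)^{\tau}\right\},
\end{equation}
provided that $s$ is at least the sum of the first two terms.

The first two terms show that root-$n$ power in all directions is attainable.
It requires exactly $N\gtrsim n^{1+q/(2\gamma)}$, and then the whole expression
reduces to the binary-treatment rate $n^{-1/2}+rs$. The last term shows that
the principle ``oracle rate plus product of errors'' fails for testing.
Confounding bias that is small on average can concentrate on a few dose
ranges, and there it can imitate a larger effect spread over all doses. We
prove that this term vanishes under the uniform condition of \citet{Doss},
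that a fourth moment over doses is already enough to remove it, and that it is
absent when one tests the stronger null of no effect in any stratum.

The test that attains \eqref{eq:main} combines unbiased polynomial statistics
of the pseudo-outcomes with a power-law allocation of outcomes to dose
windows. The lower bound rests on a moment-matching inequality that remains
valid under sequential sampling.

Subsections~\ref{sec:lit1} and~\ref{sec:lit2} review earlier work.
Section~\ref{sec:setup} gives the setup, the test and the assumptions, and
Section~\ref{sec:main} states the results. Complete proofs are in the
appendices.

\subsection{Literature on nonparametric hypothesis testing}\label{sec:lit1}

Without confounding, and with independently sampled observations, the
separation rate over a H\"older ball is $n^{-2\tau}$ \citep{Ingster93}. It is
attained by quadratic statistics, a family that includes the statistic of
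\citet{HM}. Histograms suffice whatever the smoothness; see \citet{ACPS}.
\citet{Janssen} showed that under such sampling a test can have appreciable
root-$n$ power in only finitely many directions.

Choosing the design does not improve the rate for estimating a H\"older
function \citep{CWN}. That it can help in testing is known in computer
science. The closest precedent is due to \citet{BBBY}, who test whether a
noiseless Boolean function is a union of intervals by requesting labels at
nearby points of an unlabeled sample. \citet{Li} study label selection for
two-sample tests. Dividing a budget among scales of unknown relevance is an
idea of Levin \citep[see][]{Goldreich}, and the reduction of a sequential rule
for many coins to a rule for one coin appears in \citet{LV}. We are not aware
of an earlier derivation of the rate $n^{-1/2}+(nN)^{-\tau}$, even without
confounding.

Nuisance error will lead us to tolerant testing, in which the null hypothesis
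is a neighborhood of a point \citep{Ingster01}. \citet{CJKL} for discrete
distributions, and \citet{KMWB} for Gaussian and density models, found an
intermediate regime between testing and estimation. They determined its rate up
to logarithmic factors. The exponent in the last term of \eqref{eq:main}
corresponds to their regime. What we add on this point is that confounding
produces the regime, together with the exact logarithm, the cap $r\wedge s$,
and the interaction with the selection of outcomes. Trigonometric
approximation of the absolute value and moment-matching priors go back to
\citet{LNS}; see also \citet{CL}.

\subsection{Literature on continuous treatment effects}\label{sec:lit2}

The pseudo-outcome that we use is due to \citet{Kennedy}, and \citet{Doss}
introduced it into the testing problem. \citet{BK} give rates for estimating
the curve. Further tests about dose-response curves and related functions have
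been proposed by \citet{Hudson}, \citet{WOZ}, \citet{OSH} and \citet{HWC}. To
our knowledge, none of these works gives a lower bound on the separation in
terms of the nuisance errors.

We work in the structure-agnostic model of \citet{BKW}. Lower bounds for
estimation in this model were proved by \citet{JS} for a binary treatment and
by \citet{KKO} for many treatment levels. Like these authors, we hide
confounding in random signs attached to small sets of covariate values, a
device found in \citet{Robins}. Rates below $rs$ are possible if more is known
about the nuisance functions or about the learner \citep{BK,Gu}. Our lower
bounds do not concern such models.

\section{Setup and method}\label{sec:setup}

\subsection{Notation, data and setup}

Let $Z_i=(L_i,A_i,Y_i)$, $i\le N$, be independent with law $P$. The
confounders $L$ lie in a unit cube $\mc L$ of any positive dimension, the
treatment $A$ lies in $\mc A=[0,1]^q$, and $|Y|\le1$. Write $\pi_0(a|l)$ for the
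conditional density of $A$ given $L$, $\varpi_0$ for the density of $A$, and
\[
 \mu_0(l,a)=\EE(Y\mid L=l,A=a),\qquad \theta_0(a)=\int\mu_0(l,a)\,dP(l).
\]
The norms $\|\cdot\|_p$ refer to Lebesgue measure on $\mc A$. For
$p\in\{1,2\}$ we test
\[
 H_0\colon\ \theta_0\text{ is constant}\qquad\text{against}\qquad
 H_1\colon\ \Delta_p:=\inf_{c\in\mathbb R}\|\theta_0-c\|_p\ge\rho .
\]
We also consider the strong null $H_0^\circ$, under which $\mu_0(l,a)$ does
not depend on $a$.

Fix $1\le n\le N$. A \emph{procedure} sees $(L_i,A_i)_{i\le N}$, reveals at
most $n$ outcomes one at a time, and then accepts or rejects. Every decision
may depend on all that has been seen so far and on independent randomization.
The procedure is also given nuisance estimates $\wh\pi$ and $\wh\mu$. They are
trained on separate data, so we treat them as fixed. Their errors at dose $a$
are $R(a),S(a)\ge0$, where
\[
 R(a)^2=\int\{\wh\pi(a|l)-\pi_0(a|l)\}^2dP(l),\qquad
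 S(a)^2=\int\{\wh\mu(l,a)-\mu_0(l,a)\}^2dP(l).
\]
Fix $\alpha\in(0,1/4]$. The constants $c$ and $C$, and those implicit in
$\lesssim$ and $\asymp$, depend only on $\alpha$, $q$ and the constants
$\gamma$ and $\kappa$ of Subsection~\ref{sec:assume}.

\subsection{Proposed method}\label{sec:method}

The inputs are a target separation $t$ and an exponent $\nu$. We take $\nu=1$
for $p=1$ and $\nu=2\gamma/(2\gamma+q)$ for $p=2$. Let
$\eta=\alpha/(112\kappa)$, and let $H$ be the integer of
Lemma~\ref{lem:holder}. Cut $\mc A$ into $J=h^{-q}$ cubes $I_1,\dots,I_J$ of
side $h$, called windows, where $h^{-1}=H\lceil t^{-1/\gamma}\rceil$. With
$\log_+x=\max(\log x,0)$, put
\begin{equation}\label{eq:tune}
 \bar k=\frac{\eta n}{J},\quad k=\frac{\eta N}{J}\wedge t^{-2},\quad
 \Lambda_0=1+\tfrac18\log_+(k\wedge knt^4),\quad
 U=t^{-\nu}\wedge\sqrt{k\Lambda_0}.
\end{equation}
To each frequency $u\in[1,U]$ attach a sample size and an inclusion
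probability,
\begin{equation}\label{eq:design}
 k(u)=\big\lceil\bar k\vee k(u/U)^{3/2}\big\rceil,\qquad
 w(u)=1\wedge(\bar k/k)(U/u)^{5/4}.
\end{equation}
If $t$ exceeds a small constant $t_0$, the test accepts. Otherwise it proceeds
as follows.
\begin{enumerate}
\item Split the cohort into three folds of size $\lfloor N/3\rfloor$. Let
$\wh\varpi(a)$ and $\wh\theta(a)$ be the averages of $\wh\pi(a|L_i)$ and
$\wh\mu(L_i,a)$ over the first fold, and define the pseudo-outcome
\[
 \wh\xi(Z)=\frac{Y-\wh\mu(L,A)}{\wh\pi(A|L)}\,\wh\varpi(A)+\wh\theta(A).
\]
\item Reveal the first $\lfloor n/3\rfloor$ outcomes of the second fold, and
let $\wh c$ be the average of their pseudo-outcomes. Put
$X=\{\wh\xi(Z)-\wh c\}/B$ with $B=6\kappa^2$, so that $|X|\le1$.
\item Draw independent uniform variables $V_1,\dots,V_J$ on $(0,1)$. Let
$n_j=\max\{k(u):u\in[1,U],\ V_j\le w(u)\}$, with $\max\emptyset=0$. Accept if
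$\sum_jn_j>n/2$, or if some $I_j$ contains the doses of fewer than $n_j$
members of the third fold. Otherwise reveal the outcomes of the first $n_j$
such members in each $I_j$, obtaining $X_{j1},\dots,X_{jn_j}$.
\item Compute
\begin{equation}\label{eq:T}
\begin{gathered}
 W_j(u)=1-\operatorname{Re}\prod_{i=1}^{k(u)}
        \Big(1+\frac{\ii uX_{ji}}{k(u)}\Big),\\
 T=\frac1J\sum_{j=1}^J\int_1^U\frac{1\{V_j\le w(u)\}}{w(u)}\,
        \frac{W_j(u)}{u^2}\,du,
\end{gathered}
\end{equation}
where $\ii^2=-1$. Reject if $T>C_TUt^2$, for a constant $C_T$ fixed in
Appendix~\ref{app:upper}.
\end{enumerate}

The leading term of $W_j(u)/u^2$ as a polynomial in $u$ is
$k(u)^{-2}\sum_{i<i'}X_{ji}X_{ji'}$. Summed over windows, this is a binned
analogue of the statistic of \citet{Doss} with its diagonal removed. The higher
terms make the response to a large local mean linear instead of quadratic. The
design samples a few windows heavily, to find weak and widespread effects, and
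many windows lightly, to find strong and localized ones. When $n=N$ we have
$w\equiv1$ and $k(u)\equiv\lceil\bar k\rceil$, so no randomization is involved.

\subsection{Assumptions}\label{sec:assume}

Fix $\kappa\ge2$, $\gamma>q/4$ and $r,s\in[0,1]$. Let $\mc H^\gamma$ be the set
of functions on $\mc A$ whose partial derivatives of order at most
$\gamma_0=\lceil\gamma\rceil-1$ are bounded by $\kappa$, and whose derivatives
of order $\gamma_0$ are $(\gamma-\gamma_0)$-H\"older with constant $\kappa$.

\medskip\noindent\textbf{Assumption I.} The potential outcomes satisfy $Y=Y^A$
and $\EE(Y^a\mid L,A)=\EE(Y^a\mid L)$.

\medskip\noindent\textbf{Assumption D.} We have
$\kappa^{-1}\le\pi_0\le\kappa$ and $\theta_0\in\mc H^\gamma$.

\medskip\noindent\textbf{Assumption E$_m$.} We have
$\kappa^{-1}\le\wh\pi\le\kappa$, $|\wh\mu|\le1$, $\|R\|_m\le r$ and
$\|S\|_m\le s$.

\medskip
Assumption I serves only to identify $\theta_0(a)$ with $\EE(Y^a)$. No
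smoothness or entropy condition is placed on the nuisance functions, on their
estimates, or on $\varpi_0$. Assumption E$_2$ is an ordinary mean squared error
guarantee, whereas E$_\infty$ uses the mixed norm of \citet{Doss}. A value of
$r$ or $s$ that stays away from zero describes a misspecified model.

Let $\rho^*_{p,m}$ be the infimum of the $\rho>0$ with the following property.
For every pair $(\wh\pi,\wh\mu)$, some procedure has both error probabilities
at most $\alpha$ for $H_0$ against $\Delta_p\ge\rho$, uniformly over the laws
satisfying D and E$_m$. Define $\rho^\circ_{p,m}$ in the same way with
$H_0^\circ$ in place of $H_0$. Procedures may use $r$, $s$, $\gamma$ and
$\kappa$.

\section{Main results}\label{sec:main}

Recall that $\tau=\gamma/(4\gamma+q)$, and write
\begin{gather*}
 \epsilon=rs,\qquad\delta=r\wedge s,\qquad\ell=\log(e+n\epsilon^2),\\
 \rho_0=n^{-1/2}+(nN)^{-\tau},\qquad
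 \rho_1=\{\epsilon^2/(N\ell)\}^{\tau}.
\end{gather*}
Throughout this section we assume that $s\ge\rho_0$. A condition of this kind
is needed for any lower bound, since the plug-in curve $\wh\theta$ already
estimates $\theta_0$ with error of order $s+N^{-1/2}$. The upper bounds for
$H_0$ do not use it.

\begin{theorem}\label{thm:main}
Uniformly in $n\le N$, $r$ and $s$,
\[
 \rho^*_{1,2}\asymp\rho_0+\epsilon+\delta\wedge\rho_1 .
\]
The upper bound is attained by the test of Subsection~\ref{sec:method} with
$t$ equal to the right side.
\end{theorem}

The test selects units without looking at any outcome. Sequential selection
therefore gains at most a constant factor.

\smallskip\noindent\emph{Proof outline for Theorem~\ref{thm:main}.}
The regression of $\wh\xi$ on $A$ is essentially $\theta_0+b$, where
$\|b\|_1\lesssim\epsilon$ and $\|b\|_2\lesssim\delta$. An effect of size $t$ is
resolved by $J\asymp t^{-q/\gamma}$ windows. Spending the budget on groups of
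$k$ units from a common window yields about $nk$ pairs of neighboring doses, so
the noise condition is $nkt^4\gtrsim1$. The cohort allows $k\lesssim N/J$, and
there is no gain beyond $k=t^{-2}$. These constraints give $\rho_0$.

Proposition~\ref{prop:moments} shows that the mean of $T$ is comparable to the
average of $\min(Uv^2,|v|)$ over the window means $v$ of $X$. The signal thus
contributes $Ut^2$ and the bias at most $\epsilon\wedge U\delta^2$. The
variance grows exponentially in $U^2/k$, which limits $U$ to order
$\sqrt{k\ell}$ and leads to $\rho_1$.

For the lower bound, Lemma~\ref{lem:hide} shows that every suitably bounded $b$
obeying the two norm constraints can be produced by invisible confounding.
Lemma~\ref{lem:match} constructs rare large biases whose first $K\asymp\ell$
moments equal those of a widespread effect of size $t$. Lemma~\ref{lem:seq}
shows that no sequential rule can tell the two apart. The full arguments are in
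Appendices~\ref{app:upper} and~\ref{app:lower}. \hfill$\square$

\smallskip
The next theorem identifies the origin of the term $\delta\wedge\rho_1$. It
needs both nuisance errors that concentrate in the dose and stratum-specific
effects that cancel on average.

\begin{theorem}\label{thm:strong}
For $4\le m\le\infty$ we have $\rho^*_{1,m}\asymp\rho_0+\epsilon$. For
$2\le m\le\infty$ we have $\rho^\circ_{1,m}\asymp\rho_0+\epsilon$.
\end{theorem}

With complete data we can also determine the separation in $L_2$, the distance
underlying the statistic of \citet{Doss}.

\begin{theorem}\label{thm:L2}
Let $n=N$. Then $\rho^*_{2,m}\asymp n^{-2\tau}+\epsilon$ for $4\le m\le\infty$,
while
\[
 \rho^*_{2,2}\asymp n^{-2\tau}+
 \delta\wedge\big\{\rho_1+\epsilon^{(2\gamma+q)/(2\gamma+2q)}\big\}.
\]
\end{theorem}

\begin{corollary}\label{cor}
\textup{(a)} If $N\ge n^{1+q/(2\gamma)}$, then
$\rho^*_{1,2}\asymp n^{-1/2}+rs$. Conversely, $\rho^*_{1,2}=O(n^{-1/2})$
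requires $n^{1+q/(2\gamma)}=O(N)$ and $rs=O(n^{-1/2})$.

\textup{(b)} If $N=n$, then $\rho^*_{1,2}=O(n^{-2\tau})$ if and only if
$\min\{\sqrt n\,rs,\ n^{2\tau}(r\wedge s)\}=O(1)$.
\end{corollary}

\begin{proof}
We have $\rho_1=(nN)^{-\tau}(n\epsilon^2/\ell)^\tau$, and
$(nN)^{-\tau}\le n^{-1/2}$ is equivalent to $N\ge n^{1+q/(2\gamma)}$. In that
case $\rho_1\le n^{-1/2}(n\epsilon^2)^\tau\le n^{-1/2}+\epsilon$, because
$\tau<1/2$. This gives (a). For (b), use $\epsilon\le\delta$ and the fact that
$n\epsilon^2/\ell$ is bounded exactly when $n\epsilon^2$ is.
\end{proof}

Part (b) reconciles the two product conditions of the introduction. For $q=1$
and the bandwidth that is optimal for testing, $(n\sqrt h)^{-1/2}$ is of order
$n^{-2\tau}$. By Theorem~\ref{thm:strong}, this is the correct threshold for
$rs$ when errors are controlled uniformly in the dose. Under mean squared error
guarantees the correct threshold is $n^{-1/2}$, for every test, unless one
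nuisance is itself estimated at rate $n^{-2\tau}$.

As an example take $q=1$ and $\gamma=2$. With $N=n$ and $r=s=n^{-2/9}$, the
oracle rate and the product $rs$ both equal $n^{-4/9}=n^{-36/81}$, yet
\[
 \rho^\circ_{1,2}\asymp n^{-36/81},\qquad
 \rho^*_{1,2}\asymp n^{-34/81}(\log n)^{-2/9},\qquad
 \rho^*_{2,2}\asymp n^{-30/81}.
\]
With $N\ge n^{5/4}$ and $r=s=n^{-1/4}$, we obtain instead
$\rho^*_{1,2}\asymp n^{-1/2}$.

\begin{remark}\label{rem:scope}
The first statement of Corollary~\ref{cor}(a) holds for every $\gamma>0$; see
Remark~\ref{rem:allgamma}. We do not determine the full rate for
$\gamma\le q/4$, the $L_2$ rate for $n<N$, or the cost of adapting to
$\gamma$. Our critical value is conservative, and we have not optimized
constants or studied the test numerically.
\end{remark}

\appendix

\section{Lemmas for the test statistic}

Let $\Psi(v)=\min(Uv^2,|v|)$. For $\lambda\ge1$ we have
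$\lambda\Psi(v)\le\Psi(\lambda v)\le\lambda^2\Psi(v)$, and hence
$\Psi(v+v')\le4\Psi(v)+4\Psi(v')$. The convex function $Uv^2/(1+U|v|)$ lies
between $\Psi/2$ and $\Psi$, so every integrable $V$ satisfies
\begin{equation}\label{eq:jensen}
 \Psi(\EE|V|)\le2\,\EE\Psi(V).
\end{equation}
Write $\av g=\EE\{g(A)\mid A\in I_j\}$. Since
$\kappa^{-1}\le\varpi_0\le\kappa$,
\begin{equation}\label{eq:avg}
 \frac1J\sum_j|\av g|\le\kappa^2\|g\|_1,\qquad
 \frac1J\sum_j\Psi(\av g)\le2\kappa^2\int\Psi(g).
\end{equation}
For smooth $g$ these bounds can be reversed, however rough $\varpi_0$ is.

\begin{lemma}\label{lem:holder}
There is an integer $H=H(\gamma,q)$ with the following property. If $h^{-1}$ is
a multiple of $H$ and $g=\theta-c'$, with $\theta\in\mc H^\gamma$ and
$|c'|\le B$, then
\begin{gather*}
 \|g\|_1\lesssim\frac1J\sum_j|\av g|+h^\gamma,\qquad
 \int\Psi(g)\lesssim\frac1J\sum_j\Psi(\av g)+Uh^{2\gamma},\\
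 \|g\|_\infty\lesssim\|g\|_2^{2\gamma/(2\gamma+q)}.
\end{gather*}
\end{lemma}

\begin{proof}
On a cube $G\subset\mc A$ of side $x$, a Taylor polynomial $Q$ of degree
$\gamma_0$ satisfies $\sup_G|g-Q|\lesssim x^\gamma$. By scaling and the
equivalence of norms on polynomials of that degree,
\[
 \sup_G|\nabla Q|\le C_{\gamma,q}\,x^{-1}\sup_G|Q|,\qquad
 \sup_G|Q|\le C_{\gamma,q}\,x^{-q/2}\|Q\|_{L_2(G)}.
\]
Take $H\ge2\sqrt q\,C_{\gamma,q}$ and group the windows into cubes $G$ of side
$Hh$. On a window of $G$ whose closure contains a maximizer of $|Q|$, the
polynomial keeps one sign and has modulus at least $\frac12\sup_G|Q|$.
Therefore $\sup_G|g|\le2\max_{I_j\subset G}|\av g|+Ch^\gamma$. Multiplying this
bound by the volume $H^q/J$ and summing over $G$ gives the first claim.
Applying $\Psi$ before doing so gives the second.

The second polynomial inequality gives
$\|g\|_\infty\lesssim x^{-q/2}\|g\|_2+x^\gamma$ for all $0<x\le1$. As $\|g\|_2$
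is bounded, the choice $x=1\wedge\|g\|_2^{2/(2\gamma+q)}$ proves the last claim.
\end{proof}

\begin{lemma}\label{lem:bias}
Given the first fold, $\EE\{\wh\xi(Z)\mid A=a\}=\theta_0(a)+b(a)+\tilde b(a)$.
Here $b$ is nonrandom, $|b|\le2\kappa^3RS$, and
$\EE\|\tilde b\|_2^2\lesssim1/N$. Under \textup{E$_2$} we have
$\|b\|_1\lesssim\epsilon$ and $\|b\|_2\lesssim\delta$. Under \textup{E$_4$} we
have $\|b\|_2\lesssim\epsilon$.
\end{lemma}

\begin{proof}
Let $\varpi_1=\int\wh\pi\,dP(l)$ and $\theta_1=\int\wh\mu\,dP(l)$. The law of
$L$ given $A=a$ has density $\pi_0/\varpi_0$ with respect to the law of $L$.
The decomposition therefore holds with
\begin{align*}
 b&=\int(\mu_0-\wh\mu)\Big(\frac{\varpi_1\pi_0}{\wh\pi\varpi_0}-1\Big)dP(l),\\
 \tilde b&=(\wh\varpi-\varpi_1)\int(\mu_0-\wh\mu)
        \frac{\pi_0}{\wh\pi\varpi_0}\,dP(l)+\wh\theta-\theta_1 .
\end{align*}
The second factor in the integrand of $b$ has modulus at most
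$\kappa^3(|\varpi_1-\varpi_0|+|\wh\pi-\pi_0|)$, and $|\varpi_1-\varpi_0|\le R$.
The Cauchy--Schwarz inequality gives the pointwise bound. The norm bounds
follow from it, since $R\le\kappa$ and $S\le2$. Finally, $\wh\varpi-\varpi_1$
and $\wh\theta-\theta_1$ are centered averages of $\lfloor N/3\rfloor$ bounded
independent terms.
\end{proof}

\begin{proposition}\label{prop:moments}
Let the variables $X_{ji}\in[-1,1]$, $j\le J$, $i\ge1$, be independent of one
another and of the $V_j$, and identically distributed in $i$ with mean $v_j$.
Put $\Lambda=U^2/k$ and $\bar\Psi=J^{-1}\sum_j\Psi(v_j)$. If
$U\ge144e^{2\Lambda}$, then
\[
 \frac{\bar\Psi}{12}\le\EE T\le3\bar\Psi,\qquad
 \Var T\le\frac{512e^{2\Lambda}}{J\bar k}
     \Big(\frac{U^2}{k}+\frac kU\bar\Psi\Big),\qquad
 \EE n_j\le14\bar k .
\]
\end{proposition}

\begin{proof}
Fix $j$ and $u$. Write $v=v_j$, $W=W_j(u)$, $w=w(u)$, $k'=k(u)$, $x=u/U$,
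$\lambda=u^2/k'$ and $z=1+\ii uv/k'$. Considering $w=1$ and $w<1$ separately
in \eqref{eq:design}, we find
\begin{equation}\label{eq:three}
 \lambda\le\Lambda x^{1/2},\qquad wk'\ge\bar kx^{1/4},\qquad
 1/w-1\le(k/\bar k)x^{5/4}.
\end{equation}

\emph{Mean.} By independence, $\EE W=1-\operatorname{Re}z^{k'}$. Moreover,
\begin{equation}\label{eq:cos}
 |z^{k'}-e^{\ii uv}|\le k'|z-e^{\ii uv/k'}|\,|z|^{k'-1}
 \le\tfrac12\lambda v^2e^{\lambda/2}.
\end{equation}
By \eqref{eq:three}, the integral of the right side against $du/u^2$ over
$[1,U]$ is at most
$\Lambda e^{\Lambda/2}U^{-1/2}v^2\le e^\Lambda U^{-1/2}v^2\le\Psi(v)/12$.
Next,
\[
 \frac{\Psi(v)}6\le\int_1^U\frac{1-\cos uv}{u^2}\,du\le2\Psi(v).
\]
For the upper bound, use $1-\cos y\le y^2/2$ and the value $\pi|v|/2$ of the
integral over $(0,\infty)$. For the lower bound, integrate only up to
$U\wedge(2/|v|)\ge2$ and use $1-\cos y\ge y^2/3$ for $|y|\le2$. The bounds on
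$\EE T$ follow.

\emph{Variance.} Let $\sigma^2=\Var X_{j1}$, so that $\sigma^2+v^2\le1$. Write
each factor in \eqref{eq:T} as $z+\ii u(X_{ji}-v)/k'$ and expand the product
into orthogonal terms. The real part of the linear term has variance
\[
 \lambda\sigma^2(\operatorname{Im}z^{k'-1})^2\le\lambda e^\lambda(1\wedge u^2v^2),
\]
because $|\arg z|\le u|v|/k'$. The terms of higher degree have total second
moment
\[
 \sum_{d\ge2}\binom{k'}{d}|z|^{2(k'-d)}\Big(\frac{\lambda\sigma^2}{k'}\Big)^d
 \le e^{\lambda v^2}\,\frac{\lambda^2}2\,e^{\lambda\sigma^2}
 \le\lambda^2e^\lambda .
\]
By \eqref{eq:cos}, $(\EE W)^2\le8(1\wedge u^2v^2)+\lambda^2e^\lambda$. Also
$1\wedge u^2v^2\le u\Psi(v)$. Together with \eqref{eq:three}, these bounds give
\begin{align*}
 \Var\Big(\frac{1\{V_j\le w\}W}{w}\Big)
 &=\frac{\Var W}{w}+\Big(\frac1w-1\Big)(\EE W)^2\\
 &\le8e^\Lambda\Big\{\frac{\lambda^2}{w}
      +u\Psi(v)\Big(\frac\lambda w+\frac1w-1\Big)\Big\}\\
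 &\le\frac{8e^\Lambda u^2x^{1/4}}{\bar k}
      \Big\{\Lambda+\Big(U+\frac kU\Big)\Psi(v)\Big\}.
\end{align*}
Now apply Minkowski's integral inequality, using
$\int_1^U(u/U)^{1/8}du/u\le8$. The bound on $\Var T$ follows from the
independence of the windows and $U+k/U=(1+\Lambda)k/U\le e^\Lambda k/U$.

\emph{Budget.} Since $kU^{-3/2}=\sqrt U/\Lambda\ge1$, the ceiling in
\eqref{eq:design} at most doubles its argument. If $V_j\le w(u)$, then
$x^{5/4}\le\bar k/(kV_j)$. Hence
$n_j\le2\bar k+2k[1\wedge\{\bar k/(kV_j)\}^{6/5}]$. The expression in square
brackets has mean at most $6\bar k/k$.
\end{proof}

\section{Proof of the upper bounds in Theorems~\ref{thm:main}--\ref{thm:L2}}
\label{app:upper}

Let $t\ge\rho_0$, and suppose that $n=N$ if $p=2$. We look for a constant $D$
such that the test detects $\Delta_p\ge Dt$. Since $\Delta_p\le1$, this
alternative is empty when $t>t_0$ and $D\ge1/t_0$. So assume $t\le t_0$. Put
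$\zeta=Ut^2$, which equals $\Psi(t)$ because $Ut\le1$.

\medskip\noindent\textbf{Step 1 (tuning parameters).}
From $t\ge\rho_0$ we get $nt^2\ge1$, $nNt^{4+q/\gamma}\ge1$ and
$N\ge t^{-2-q/(2\gamma)}$. Since $k_0:=\eta N/J\asymp Nt^{q/\gamma}$, it follows
that
\begin{equation}\label{eq:kbig}
 knt^4\gtrsim1,\qquad k_0\ge k\gtrsim t^{-(2-q/(2\gamma))}.
\end{equation}
Here $2-q/(2\gamma)>0$. As $\Lambda=U^2/k\le\Lambda_0$,
\[
 e^{2\Lambda}\le e^2\{1\vee(k\wedge knt^4)\}^{1/4}\lesssim knt^4 .
\]
If $\Lambda\ge1$, then $U\ge\sqrt k$. If $\Lambda<1$, then $U=t^{-\nu}$. In both
cases $U\ge144e^{2\Lambda}$ once $t_0$ is small.

We also have $e^{2\Lambda}k\lesssim nU^2t^2$. When $\Lambda\ge1$, this follows
from $k\le U^2$ and $e^{2\Lambda}\lesssim knt^4\le nt^2$. The case $\Lambda<1$
forces $t^{-2\nu}<k\le t^{-2}$, so that $p=2$ and $n=N$. Then
$k/n\le1/J\le t^{q/\gamma}\le t^{2-2\nu}=U^2t^2$.

\medskip\noindent\textbf{Step 2 (independent windows).}
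Extend the third fold to an infinite independent sequence, and let $X_{ji}$
come from its $i$th member with dose in $I_j$. Given the first two folds, the
$X_{ji}$ satisfy the hypotheses of Proposition~\ref{prop:moments}, with
\[
 Bv_j=\av{\theta_0-\wh c}+\av{b+\tilde b}.
\]
Define $T$ from this array. By Step 1 and $J\bar k=\eta n$, conditionally on the
first two folds,
\begin{equation}\label{eq:mv}
 \bar\Psi/12\le\EE T\le3\bar\Psi,\qquad \Var T\lesssim\zeta^2+\zeta\bar\Psi .
\end{equation}
The test computes this $T$ unless it accepts early. The budget is exceeded with
probability at most $28\eta\le\alpha/4$, by Markov's inequality. Each $n_j$ is
at most $2k_0$. The number of members of the third fold in $I_j$ is binomial
with mean at least $N/(4\kappa J)\ge4k_0$. By Chernoff's bound, some window is
short of units with probability at most $Je^{-k_0/2}$. By \eqref{eq:kbig}, this
is at most $\alpha/4$ for small $t_0$.

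\medskip\noindent\textbf{Step 3 (level).}
Suppose that $\theta_0$ is constant and that
\begin{equation}\label{eq:B}
 \int\Psi(b)\lesssim\zeta .
\end{equation}
The difference $\wh c-\theta_0$ is the sum of $\int(b+\tilde b)\varpi_0$ and a
term with second moment $O(1/n)$. By \eqref{eq:jensen}, \eqref{eq:avg} and
Lemma~\ref{lem:bias},
\[
 \EE\bar\Psi\lesssim\int\Psi(b)+U/N+U/n\lesssim\zeta .
\]
Then \eqref{eq:mv} gives $\EE|T|\lesssim\zeta$ unconditionally. By Markov's
inequality, the rejection probability is at most $\alpha$ when $C_T$ is large.

\medskip\noindent\textbf{Step 4 (power).}
Let $\Delta_p\ge Dt$ and put $g=\theta_0-\wh c$. Outside an event of probability
$\alpha/4$ we have $\|\tilde b\|_2\lesssim N^{-1/2}\le t$. We work outside this
event.

For $p=1$, assume only that $\|b\|_1\lesssim t$. Lemma~\ref{lem:holder},
\eqref{eq:avg} and $h^\gamma\le t$ give $J^{-1}\sum_j|v_j|\ge(cD-C)t$. For large
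$D$, \eqref{eq:jensen} then gives $\bar\Psi\ge(cD-C)\zeta/2$.

For $p=2$, assume \eqref{eq:B}. We have
$\Psi(g)\ge g^2\min(U,1/\|g\|_\infty)$. The last claim of
Lemma~\ref{lem:holder} and $U\le t^{-\nu}$ give
\[
 \int\Psi(g)\gtrsim\min(U\|g\|_2^2,\|g\|_2^{2-\nu})\ge D\zeta .
\]
The second claim of that lemma and \eqref{eq:avg} yield
$\bar\Psi\ge(cD-C)\zeta$.

In either case $\bar\Psi/\zeta$ is as large as we wish when $D$ is large. By
\eqref{eq:mv} and Chebyshev's inequality, $T\le C_T\zeta$ then has conditional
probability at most $\alpha/4$. Adding the four failure probabilities, the
type II error is at most $\alpha$.

\medskip\noindent\textbf{Step 5 (the bias condition).}
Every choice of $t$ in the theorems satisfies $t\ge\epsilon$, so
$\|b\|_1\lesssim t$. Under E$_4$ we have
$\int\Psi(b)\le U\|b\|_2^2\lesssim U\epsilon^2$. Thus \eqref{eq:B} holds with
$t=\rho_0+\epsilon$, which proves the upper bounds on $\rho^*_{p,m}$ for
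$m\ge4$.

Under E$_2$, let $t\ge\rho_0+\delta\wedge\{\rho_1+\epsilon^{1/(2-\nu)}\}$. If
$t\ge\delta$, then $\int\Psi(b)\lesssim U\delta^2\le\zeta$. Otherwise
$t\ge\rho_1+\epsilon^{1/(2-\nu)}$. Since
$\int\Psi(b)\le\|b\|_1\lesssim\epsilon$, it is enough to show that
$\epsilon\lesssim\zeta$. This is immediate if $U=t^{-\nu}$. In the remaining
case $U^2=k\Lambda_0<t^{-2}$, so $k=k_0$ and
\[
 kt^4\asymp Nt^{1/\tau}\ge\epsilon^2/\ell .
\]
In particular $knt^4\gtrsim n\epsilon^2/\ell$. Also $t\ge N^{-2\tau}$ gives
$k\gtrsim N^{(4\gamma-q)/(4\gamma+q)}$, whereas $\ell\le\log(e+N)$. These facts
imply $\Lambda_0\gtrsim\ell$. Therefore
$\zeta^2=k\Lambda_0t^4\gtrsim\epsilon^2$. The upper bounds in
Theorems~\ref{thm:main} and~\ref{thm:L2} are now proved.

\medskip\noindent\textbf{Step 6 (the strong null).}
Assume E$_2$. Put $\wh\mu^\circ(l)=\int\wh\mu(l,a)\,da$ and
$G(l)=\int\{\wh\mu(l,a)-\wh\mu^\circ(l)\}^2da\in[0,1]$. Reject if
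$N^{-1}\sum_iG(L_i)>2s^2/\alpha$. Reject also if our test rejects when it is run
at level $\alpha/2$ with $(\wh\pi,\wh\mu^\circ)$ and $t=\rho_0+\epsilon$. Let
$S^\circ$ and $b^\circ$ be the error and the bias belonging to $\wh\mu^\circ$.

Under $H_0^\circ$ we have $\EE G\le\|S\|_2^2\le s^2$, because a mean minimizes
squared distance. So the first rule rejects with probability at most
$\alpha/2$. Moreover, $S^\circ$ does not depend on $a$, and it is at most $s$ by
Jensen's inequality. Hence $\|b^\circ\|_2\lesssim s\|R\|_2\le\epsilon$, and
Step 3 applies.

Under the alternative, suppose first that $\EE G>4s^2/\alpha$. Since
$\Var G\le\EE G$ and $Ns^2\ge1$, Chebyshev's inequality shows that the first
rule fails to reject with probability at most $4/(N\EE G)\le\alpha$. Otherwise
$\|S^\circ\|_2\le s+(\EE G)^{1/2}\lesssim s$. Then
$\|b^\circ\|_1\lesssim\epsilon\le t$, and Step 4 applies. \hfill$\square$

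\begin{remark}\label{rem:allgamma}
The condition $\gamma>q/4$ was used only to make $k$ grow polynomially, in
\eqref{eq:kbig} and in Step 5. If $N\ge n^{1+q/(2\gamma)}$ and
$t=\rho_0+\epsilon$, then for any $\gamma>0$ we have
$k_0\gtrsim n\ge t^{-2}$. So $k\asymp t^{-2}$, $U\asymp1/t$ and
$\zeta\asymp t\ge\epsilon$, and the proof for $p=1$ goes through. The matching
lower bound is Step 1 of Appendix~\ref{app:lower}, which holds for any
$\gamma>0$.
\end{remark}

\section{Lemmas for the lower bounds}

From now on $\wh\pi\equiv1$, $\wh\mu\equiv0$, $L$ is uniform, and
$Y\in\{-1,1\}$. For $f\colon\mc A\to[-1,1]$, let $Q_f$ be the law under which
$A$ is uniform and independent of $L$, and $\EE(Y\mid L,A)=f(A)$. We say that a
set of laws \emph{imitates} $f$ if $Q_f^{\otimes N}$ is a limit in total
variation of mixtures of $P^{\otimes N}$ with $P$ in the set.

\begin{lemma}\label{lem:hide}
\textup{(a)} Let $\theta,R_0,S_0$ be functions on $\mc A$ bounded in modulus by
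$1/2$, with $\int R_0=0$. The laws with $1/2\le\pi_0\le3/2$, $\theta_0=\theta$,
$R=|R_0|$ and $S^2=\theta^2+S_0^2$ imitate $\theta+R_0S_0$. If $\theta$ and
$S_0$ are constant, laws satisfying $H_0^\circ$ suffice.

\textup{(b)} Let $\theta\in\mc H^\gamma$ with $\|\theta\|_\infty\le s/2$, and
let $b$ satisfy $\|b\|_\infty\le1/4$, $\|b\|_1\le\epsilon/2$ and
$\|b\|_2\le\delta/4$. The laws satisfying \textup{D} and \textup{E$_2$} with
$\theta_0=\theta$ imitate $\theta+b$.
\end{lemma}

\begin{proof}
(a) Cut $\mc L$ into $N'$ cells of equal volume and halve each cell. Let
$\sigma(l)$ equal $1$ on one half and $-1$ on the other, the choice being made
by an independent fair coin in each cell. Set
\[
 \pi_0(a|l)=1+\sigma(l)R_0(a),\qquad\mu_0(l,a)=\theta(a)+\sigma(l)S_0(a).
\]
Every realization has the stated properties. With probability at least
$1-N^2/N'$, the $L_i$ fall in distinct cells. Given such $L_i$, the pairs
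$(A_i,Y_i)$ are independent under the mixture, with density
\[
 \tfrac12\EE_\sigma\big[\{1+\sigma R_0(a)\}\{1+y\theta(a)+y\sigma S_0(a)\}\big]
 =\tfrac12\big[1+y\{\theta(a)+R_0(a)S_0(a)\}\big].
\]
Now let $N'\to\infty$.

(b) If $\epsilon=0$, take $R_0=S_0=0$. Suppose that $0<r\le s$; if $s<r$,
exchange the roles of the two functions that follow. Define $R_1,S_1\ge0$ by
\[
 S_1^2=\min(1/4,|b|s/r),\qquad R_1^2=\max(4b^2,|b|r/s).
\]
Then $R_1S_1=|b|$ and both functions are at most $1/2$. Also
$\|R_1\|_2^2\le3r^2/4$ and $\|S_1\|_2^2\le3s^2/4$. By continuity there is an $x$
such that $\chi(a)=\operatorname{sign}(a_1-x)$ satisfies $\int\chi R_1=0$. Apply
(a) with $R_0=\chi R_1$ and $S_0=\chi\operatorname{sign}(b)S_1$.
\end{proof}

\begin{lemma}\label{lem:seq}
Let $\phi_1,\dots,\phi_J$ be bounded in modulus by $1$ and supported in the
respective cells of a partition of $\mc A$. Let $G_0,G_1$ be distributions on
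$[-1,1]$, each with mass at least $1/2$ at zero, and put
$\Gamma_d=\int v^d\,d(G_1-G_0)$. For $g\in\{0,1\}$, let $\mathsf P_g$ be the
mixture of $Q_F^{\otimes N}$ over $F=\sum_jv_j\phi_j$, with the $v_j$ drawn
independently from $G_g$. Condition on $(L_i,A_i)_{i\le N}$, and suppose that no
cell contains more than $k$ doses, where $k$ is a positive integer. For any
procedure, the Kullback--Leibler divergence of the law of its record under
$\mathsf P_1$ from that under $\mathsf P_0$ satisfies
\[
 \KL\le\frac{272\,n}{k}
 \Big\{\sum_{d=1}^k|\Gamma_d|\sqrt d\,\Big(\frac{ek}{d}\Big)^{d/2}\Big\}^2 .
\]
\end{lemma}

\begin{proof}
Condition also on the randomization. Let $O_j$ be the set of units revealed in
cell $j$, let $n_j=|O_j|$, and put
\[
 M_j(z)=\prod_{i\in O_j}\{1+z\phi_j(A_i)Y_i\},\qquad
 M_{g,j}=\int M_j(v)\,dG_g(v)\ge\tfrac12 .
\]
A possible record has probability $\prod_j2^{-n_j}M_{g,j}$ under $\mathsf P_g$.
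Hence $\KL=\sum_j\EE_1\log(M_{1,j}/M_{0,j})$.

Fix $j$ and condition on all outcomes outside cell $j$, revealed or not. They
are independent of the outcomes inside it. The procedure becomes a
deterministic sequential rule within cell $j$. Let $\EE_*$ denote expectation
when the outcomes in that cell are independent fair signs. Relative to this
law, the record within the cell has density $M_{g,j}$ under $G_g$. Since the
chi-squared divergence dominates the Kullback--Leibler divergence,
\begin{equation}\label{eq:chi}
 \EE_1\log\frac{M_{1,j}}{M_{0,j}}\le2\,\EE_*(M_{1,j}-M_{0,j})^2,
 \qquad\EE_*n_j\le2\,\EE_1n_j .
\end{equation}

We claim that, for complex $|z|\le1$,
\begin{equation}\label{eq:stop}
 \EE_*|M_j(z)-1|^2\le68|z|^2e^{k|z|^2}\,\EE_*n_j .
\end{equation}
Let $M^{(i)}$ be the partial product after $i\wedge n_j$ outcomes have been
revealed in the cell, so that $M^{(k)}=M_j(z)$. This is a martingale under
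$\EE_*$. Its $i$th increment has conditional second moment at most
$|z|^2|M^{(i-1)}|^21\{i\le n_j\}$. Let $i^*$ be the first $i$ with
$|M^{(i)}-1|>1$. Before that time the modulus is at most $2$, so
\[
 \mathsf P_*(i^*\le k)\le\EE_*|M^{(i^*\wedge k)}-1|^2\le4|z|^2\,\EE_*n_j .
\]
On $\{i^*\le k\}$ we have $|M^{(i^*)}|\le4$. The conditional second moment of
$M^{(k)}-M^{(i^*)}$ is then at most $16(1+|z|^2)^k$. The increments before and
after $i^*$ are orthogonal, and \eqref{eq:stop} follows.

Write $M_j(z)=1+\sum_{d=1}^kE_dz^d$. Cauchy's formula on the circle
$|z|^2=d/k$, Minkowski's inequality and \eqref{eq:stop} give
\[
 (\EE_*E_d^2)^{1/2}\le(68\,d\,\EE_*n_j/k)^{1/2}(ek/d)^{d/2}.
\]
Now insert $M_{1,j}-M_{0,j}=\sum_d\Gamma_dE_d$ in \eqref{eq:chi}. Average over
the outcomes outside the cell and sum over $j$, using $\sum_jn_j\le n$.
\end{proof}

\begin{lemma}\label{lem:match}
Let $K\ge1$ be an integer and let $0<t\le\omega/8$. There is a signed measure
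$\Omega$ on $\{\pm\omega/2,\pm\omega,\pm2\omega,\dots,\pm K\omega\}$ such that
$\int v^d\,d\Omega=\{t^d+(-t)^d\}/2$ for $1\le d\le2K+3$, and
\[
 \int v^2\,d|\Omega|\le3t^2,\qquad\int|v|\,d|\Omega|\le6t^2/\omega,\qquad
 |\Omega|(\mathbb R)\le1/4 .
\]
\end{lemma}

\begin{proof}
Put $y=t^2/\omega^2$, $y_0=1/4$, and $y_i=i^2$ for $1\le i\le K$. Let
$\beta_0,\dots,\beta_K$ be the Lagrange weights for evaluation at $y$, so that
$\sum_i\beta_iy_i^d=y^d$ for $0\le d\le K$. Let $\Omega$ give mass
$y\beta_i/(2y_i)$ to each of $\pm\omega\sqrt{y_i}$. The moment identities follow,
and $\int v^2d|\Omega|=t^2\sum_i|\beta_i|$. Since $0<y<1/4$, for $i\ge1$ we have
\[
 |\beta_i|\le\frac1{4i^2-1}\prod_{\substack{1\le j\le K\\ j\ne i}}
    \frac{j^2}{|j^2-i^2|}
 =\frac{1}{4i^2-1}\cdot\frac{2(K!)^2}{(K-i)!\,(K+i)!}\le\frac2{4i^2-1}.
\]
Thus $\sum_{i\ge1}|\beta_i|\le1$. The weights sum to one, so $|\beta_0|\le2$.
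This proves the first bound. The other two follow because $|v|\ge\omega/2$ on
the support.
\end{proof}

\section{Proof of the lower bounds in Theorems~\ref{thm:main}--\ref{thm:L2}}
\label{app:lower}

We use one reduction throughout. Let $F_0$ and $F_1$ be random functions.
Suppose that the null laws imitate $F_0$ with probability at least $0.9$, and
that the laws with $\Delta_p\ge\rho$ imitate $F_1$ with probability at least
$0.9$. A procedure with both errors at most $\alpha\le1/4$ rejects with
probability at most $0.35$ under the mixture of $Q_{F_0}^{\otimes N}$, and with
probability at least $0.675$ under the mixture of $Q_{F_1}^{\otimes N}$. So the
minimax separation is at least $\rho$ if, for every procedure, the two laws of
the record are within $0.3$ in total variation.

Fix a nonzero smooth $\phi$ with compact support in $(0,1)^q$, $\int\phi=0$ and
$|\phi|\le1$. For disjoint cubes of side $h\le1$ in $\mc A$, let $\phi_j$ be the
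copy of $\phi$ translated and dilated to the $j$th cube. We take $\phi$ small
enough that $\sum_jv_j\phi_j\in\mc H^\gamma$ whenever $\max_j|v_j|\le h^\gamma$.
Such a curve $\theta$ integrates to zero. It therefore has
$\Delta_2=\|\theta\|_2$ and $\Delta_2\ge\Delta_1\ge\|\theta\|_1/2$. It suffices
to obtain each term of the rates separately.

\medskip\noindent\textbf{Step 1 (the terms $n^{-1/2}$ and $\epsilon$).}
Take $F_0=0$ and $F_1=t\phi$ with $t=n^{-1/2}/4\le s$. The laws $Q_{F_0}$ and
$Q_{F_1}$ satisfy D and E$_\infty$. By the chain rule, each revealed outcome adds
at most $t^2$ to the divergence, so $\KL\le1/16$. Pinsker's inequality gives the
term $n^{-1/2}$.

Next apply Lemma~\ref{lem:hide}(a) with $\theta=0$, $R_0=r\phi/2$ and $S_0=s/2$.
It shows that laws satisfying $H_0^\circ$, D and E$_\infty$ imitate
$f=\epsilon\phi/4$. But $Q_f$ itself satisfies D and E$_\infty$, and it has
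$\Delta_1\gtrsim\epsilon$. Taking $F_0=F_1=f$ gives the term $\epsilon$.

All the claimed rates are bounded by a constant. The term $n^{-1/2}$ therefore
proves them for bounded $n$, and we may assume from now on that $n$ is large.

\medskip\noindent\textbf{Step 2 (a partition).}
In Steps 3 and 4 we take $t=c_*t_*$, where $(nN)^{-\tau}\le t_*\le1$ and $c_*$ is
a small constant. It is fixed before the lower bound on $n$, and the constants
$C$ below do not depend on it. Cut $\mc A$ into $J=h^{-q}$ cubes with
$h^{-1}=\lfloor t^{-1/\gamma}\rfloor$, and put $k=\lceil2N/J\rceil$. Since
$t\ge c_*N^{-2\tau}$,
\begin{equation}\label{eq:occ}
 N/J\ge c_*^{q/\gamma}N^{(4\gamma-q)/(4\gamma+q)}.
\end{equation}
For large $n$, the probability that some cube contains more than $k$ doses is
at most $Je^{-N/(3J)}\le0.1$. Also
\begin{equation}\label{eq:kt}
 kt^4\le CNt^{1/\tau}\le Cc_*^4Nt_*^{1/\tau}.
\end{equation}
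By Pinsker's inequality, it is enough to make the bound of Lemma~\ref{lem:seq}
at most $0.08$.

In both steps $G_1$ gives mass $1/8$ to each of $\pm t$, and the curve under the
alternative is $\theta=\sum_jv_j1\{|v_j|=t\}\phi_j\in\mc H^\gamma$. For small
$c_*$ we have $J\ge240$. By Chebyshev's inequality, at least $J/8$ of its
coefficients are then nonzero with probability at least $0.95$. On this event
$\Delta_1\ge t\|\phi\|_1/16$.

\medskip\noindent\textbf{Step 3 (the term $(nN)^{-\tau}$).}
Let $t_*=(nN)^{-\tau}$. By Step 1 we may assume that $t_*\ge n^{-1/2}$. Let
$G_0$ be the point mass at zero, and put the remaining mass of $G_1$ at zero.
All the resulting laws $Q_F$ satisfy D and E$_\infty$, because
$t\le\rho_0\le s$. By \eqref{eq:kt}, $nkt^4\le Cc_*^4$, and so
$kt^2\le Cc_*^2\le1/8$. Since $\Gamma_1=0$ and $|\Gamma_d|\le t^d$, the sum in
Lemma~\ref{lem:seq} is at most
\[
 ekt^2\sum_{d\ge2}(ekt^2/d)^{(d-2)/2}\le2ekt^2 .
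\]
Hence $\KL\le Cnkt^4\le0.08$ for small $c_*$.

Steps 1 and 3 use only the strong null and E$_\infty$. They prove the lower
bounds in Theorem~\ref{thm:strong}, and the bound for $m\ge4$ in
Theorem~\ref{thm:L2}.

\medskip\noindent\textbf{Step 4 (the term $\delta\wedge\rho_1$).}
Let $t_*=\delta\wedge\rho_1$. By the preceding steps we may assume that
$t_*\ge\epsilon\vee\rho_0$. Put $K=\lceil\ell\rceil$ and $\omega=(8Kk)^{-1/2}$.
By \eqref{eq:kt}, $kt^4\le Cc_*^4\epsilon^2/\ell$. For small $c_*$ this gives
\begin{equation}\label{eq:small}
 \frac{t^2}{\omega}\le Cc_*^2\epsilon\le\frac{\epsilon}{200},\qquad
 \frac t\omega\le\frac{Cc_*^2\epsilon}{c_*t_*}\le\frac18,\qquad
 t\le\frac\delta{40}.
\end{equation}
By \eqref{eq:occ} and $\ell\le\log(e+N)$, we also have
$K\omega=\{K/(8k)\}^{1/2}\le1/4$ for large $n$.

Take $\Omega=\Omega^+-\Omega^-$ from Lemma~\ref{lem:match}. Away from zero, let
$G_0$ equal $\Omega^+/4$, and let $G_1$ equal $\Omega^-/4$ plus the masses $1/8$
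at $\pm t$. Both distributions put their remaining mass, which exceeds $1/2$,
at zero. The two random functions have the forms $F_0=b$ and $F_1=\theta+b$,
where $b$ collects the coefficients of modulus at least $\omega/2$. Under either
prior,
\[
 \|b\|_\infty\le1/4,\qquad\EE\|b\|_1\le2t^2/\omega,\qquad\EE\|b\|_2^2\le t^2 .
\]
By \eqref{eq:small} and Markov's inequality, the conditions of
Lemma~\ref{lem:hide}(b) hold with probability at least $0.97$. Together with
Step 2, this verifies the two imitation requirements with $\rho\asymp t$.

It remains to bound the divergence. We have $\Gamma_d=0$ for $d\le2K+3$, and
$|\Gamma_d|\le t^2(K\omega)^{d-2}$ for larger $d$. For such $d$,
$ekK^2\omega^2/d\le e/16<1/4$. The sum in Lemma~\ref{lem:seq} is therefore at
most
\[
 ekt^2\sum_{d\ge2K+4}d^{-1/2}\,2^{-(d-2)}\le kt^2\,4^{-K}.
\]
Since $16^K\ge e^\ell\ge n\epsilon^2$, we obtain
$\KL\le272\,nkt^4\,16^{-K}\le Cc_*^4\le0.08$ for small $c_*$. This completes the
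proof of Theorem~\ref{thm:main}.

\medskip\noindent\textbf{Step 5 (the remaining term for $p=2$).}
We may assume that $\epsilon>0$. Let
$h=\epsilon^{1/(\gamma+q)}\wedge\delta^{2/(2\gamma+q)}$ and
$f(a)=h^\gamma\phi(a/h)/4$. Then $\|f\|_\infty\le1/4$, $\|f\|_1\le\epsilon/4$ and
$\|f\|_2\le\delta/4$. By Lemma~\ref{lem:hide}(b) with $\theta=0$, the null laws
imitate $f$. The law $Q_f$ itself satisfies D and E$_2$, and it has
\[
 \Delta_2\asymp h^{\gamma+q/2}=\delta\wedge\epsilon^{(2\gamma+q)/(2\gamma+2q)}.
\]
Take $F_0=F_1=f$. Since $\Delta_2\ge\Delta_1$, the bounds of Steps 3 and 4 apply
to $p=2$ as well. This completes the proof of Theorem~\ref{thm:L2}.
\hfill$\square$

\end{document}
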